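\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ar}{\leftarrow}
\newcommand{\sm}{\mathrm{SM}}
\newcommand{\rv}{\mathrm{RV}}
\newcommand{\gr}{\mathrm{Ground}}
\newcommand{\spp}{\mathit{SPP}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\no}{\mathit{not}\ }
\newcommand{\ok}{\mathit{ok}}
\newcommand{\first}{\mathit{first}}
\newcommand{\node}{\mathit{node}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\link}{\mathit{link}}
\newcommand{\pair}{\mathit{pair}}
\newcommand{\out}{\mathit{out}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\Ind}{\mathit{Ind}}
\newcommand{\Cert}{\mathit{Cert}}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\title{Groundable Formulas Have No Effective Syntax\\
up to Finite Strong Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

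\begin{abstract}
A function-free sentence is groundable if grounding preserves its stable
models in the presence of any variable-free formula. Safe sentences are
groundable. We show that no recursively enumerable class of sentences that
have the small predicate property in the presence of facts can express all
groundable sentences up to strong equivalence, even when only finite answer
sets are compared. Given such a class, we construct a groundable program,
with a single unsafe rule, such that each member of the class loses one of
the program's answer sets when suitable facts and at most one ground rule are
added to both. The obstruction disappears if only facts may be added, if the
program may not use double negation, or if auxiliary predicates may be hidden.
\end{abstract}

\section{Introduction}

Lee, Lifschitz and Palla \cite{llp} define safety for function-free sentences
under the general stable model semantics \cite{fll}. They prove that the
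stable models of a safe sentence have the small predicate property, which
says that predicates hold only of named objects. They also prove that
grounding does not change these models. Safety is not necessary for either
conclusion. The rule
\begin{equation}\label{ex}
q(x)\ar \no\no p(x),
\end{equation}
that is, the sentence $\forall x(\neg\neg p(x)\to q(x))$, is unsafe. Yet both
conclusions hold for it, whatever variable-free formula is added to it. We
call such sentences groundable.

Several decidable conditions that justify grounding have been proposed
\cite{bfl,cpv,bl}. Can some condition of this kind be complete, in the sense
that every groundable sentence can be rewritten to satisfy it? An
undecidability theorem would not answer this question. Domain independence in
the relational calculus is undecidable \cite{dip}, and nevertheless every
domain independent query is equivalent, on finite databases, to a
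syntactically safe one. This is a form of Codd's theorem
\cite[Chapter~5]{ahv}.

We show that for stable models the answer is negative, if the rewritten
sentence must be able to replace the original inside a larger program and no
predicates are hidden. Let $L$ be any recursively enumerable set of
function-free sentences whose finite stable models have the small predicate
property whenever facts are added. From an enumeration of $L$ we compute a
groundable program $F$ with the following property
(Proposition~\ref{p-main}). For every $G\in L$ there is a finite set $P$,
consisting of facts and at most one ground rule of the form $A\ar B$, such
that some answer set of $F\land P$ is not an answer set of $G\land P$. So the
members of $L$ cannot even approximate $F$ from above. They may be arbitrary
first-order sentences, whereas $F$ is a fixed safe nondisjunctive program
together with one unsafe rule, over a fixed set of unary and binary
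predicates.

The proof has two parts. First we construct programs $F_n$ that are
groundable when the $n$th instance of the halting problem is negative
(Proposition~\ref{p-ground}). Then we show that, when the instance is
positive, each member of $L$ fails to replace $F_n$ on an input of computably
bounded size (Proposition~\ref{p-small}). The bound does not depend on the
length of the halting computation. The reason is that $F_n$ follows a
computation along arbitrarily long paths, and these can be cut and reconnected
without changing the truth value of a given first-order sentence.

Three complementary results show that the restrictions are needed. If only
facts may be added, the safe sentences of \cite{llp} are already complete
(Proposition~\ref{p-facts}). They are also complete, with arbitrary
variable-free additions, for disjunctive programs without double negation
(Proposition~\ref{p-trad}). And a complete recursively enumerable class exists
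if auxiliary predicates may be hidden (Proposition~\ref{p-hidden}).

\section{Review: Stable Models and Safe Sentences}\label{s-review}

Formulas may contain equality and object constants, but no other function
constants, and $\neg F$ abbreviates $F\to\bot$. An \emph{atom} is an atomic
formula that begins with a predicate constant, and a \emph{fact} is a
variable-free atom. A finite set of sentences is identified with its
conjunction. The set of object constants in $F$ is $c(F)$. Sentences that are
being compared are read over a common signature, all of whose predicates are
minimized. A predicate that does not occur in a sentence is then empty in its
stable models.

Once the universe and the values of the object constants are fixed, we
identify an interpretation with the set of atoms $p(\xi_1,\dots,\xi_k)$ true
in it. For a set $C$ of elements, $T|C$ consists of the atoms of $T$ all of
whose arguments are in $C$. For $H\subseteq T$, the relation $(H,T)\models F$
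is defined recursively. An atom is satisfied if it belongs to $H$. Equality,
$\bot$, $\land$, $\lor$ and the quantifiers are treated classically. An
implication $F\to G$ is satisfied if $T\models F\to G$ and, in addition,
$(H,T)\not\models F$ or $(H,T)\models G$. This is a first-order property of
the pair, expressed by the formula $F^*$ of \cite{fll}. A model $T$ of $F$ is
\emph{stable} if there is no $H\subsetneq T$ with $(H,T)\models F$. The
second-order sentence $\sm[F]$ defines the stable models. An \emph{answer set}
of $F$ is a Herbrand stable model with universe $c(F)$.

We use the following standard properties.
\begin{itemize}
\item If $(H,T)\models F$ then $T\models F$, and the converse holds for $H=T$.
\item $(H,T)\models\neg F$ iff $T\not\models F$.
\item If $P$ is variable-free and $H,T$ agree on its atoms, then
      $(H,T)\models P$ iff $T\models P$.
\item The usual conversion to prenex form preserves satisfaction by pairs
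      (see \cite[Section~3]{llp}).
\end{itemize}

A \emph{rule} $A\ar B_1,\dots,B_k$ is the universal closure of
$B_1\land\dots\land B_k\to A$. Its head $A$ is an atom or $\bot$; in the
latter case the rule is a \emph{constraint}. Each $B_i$ is an inequality or an
atom preceded by zero, one or two negations, written $\mathit{not}$. A
\emph{program} is a finite set of rules. If $T$ satisfies a program, then
$(H,T)$ satisfies it iff $H$ contains the head of every instance whose body is
satisfied by $(H,T)$.

For a nonempty finite set $\bc$ of object constants, the sentence $\spp_\bc$
says that every argument of every true atom is named by a member of $\bc$.
The formula $\gr_\bc[F]$ is obtained from $F$ by replacing universal and
existential quantifiers with conjunctions and disjunctions over $\bc$. If
$c(F)\subseteq\bc$, then a pair satisfies $\gr_\bc[F]$ iff its restriction to
the elements named by $\bc$ satisfies $F$.

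We recall safety from \cite{llp}. For an atomic formula $A$, the set $\rv(A)$
consists of its variables, except that it is empty for an equality between two
variables. Further, $\rv$ takes conjunctions to unions and disjunctions to
intersections, and is empty on $\bot$ and on implications. A prenex sentence
is \emph{semi-safe} if each occurrence of a variable $x$ in its matrix that is
outside all antecedents lies in a subformula $G\to G'$ with $x\in\rv(G)$.

Given a quantifier-free $G$, replace each atomic part $A$ with $x\in\rv(A)$ by
$\bot$, and simplify by the intuitionistic identities for $\top$ and $\bot$.
We say that \emph{$x$ reduces $G$ to $\top$}, or \emph{to $\bot$}, if that is
the result. (In \cite{llp}, $x$ is then called positively or negatively weakly
restricted.) The identities that we need are
\[
\bot\lor\bot\mapsto\bot,\quad \bot\land G\mapsto\bot,\quad
G\land\bot\mapsto\bot,\quad (\bot\to G)\mapsto\top,\quad \neg\top\mapsto\bot .
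\]
A subformula is \emph{positive} if it lies in an even number of antecedents,
and \emph{negative} otherwise. A semi-safe sentence is \emph{safe} if
\begin{itemize}
\item each occurrence of a universal variable lies in a positive subformula
that it reduces to $\top$ or in a negative subformula that it reduces to
$\bot$, and
\item the same holds for existential variables with $\top$ and $\bot$
exchanged.
\end{itemize}
In particular, the prenex form of a program is safe if each variable of each
rule occurs in an unnegated body atom. We use three results of \cite{llp}.
\begin{itemize}
\item[(S1)] If $F$ is semi-safe, for instance variable-free, and
$c(F)\subseteq\bc$, then $\sm[F]$ entails $\spp_\bc$ (Proposition~1 there).
\item[(S2)] If $F$ is safe and $c(F)\subseteq\bc$, then $\sm[F]$ is equivalent
to $\sm[\gr_\bc[F]]$ (Proposition~3 there).
\item[(S3)] If $F$ is semi-safe, $T\models F$, and $C$ is the set of elements
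named by $c(F)$, then $(T|C,T)\models F$ (Lemma~4 there).
\end{itemize}

\section{Groundable Sentences}

A sentence $F$ is \emph{groundable} if $\sm[F\land P]$ is equivalent to
$\sm[\gr_\bc[F]\land P]$ for every variable-free $P$ and every nonempty finite
$\bc\supseteq c(F\land P)$. Conjoining $P$ to the matrix preserves safety, so
safe sentences are groundable by (S2).

\begin{lem}\label{l-crit}
Consider the following conditions, required for all $P$ and $\bc$ as above:
\begin{itemize}
\item[(i)] $\sm[F\land P]$ entails $\spp_\bc$;
\item[(ii)] $F$ and $\gr_\bc[F]$ are satisfied by the same pairs $(H,T)$ with
$T\models\spp_\bc$.
\end{itemize}
Every groundable sentence satisfies (i). Every sentence that satisfies (i) and
(ii) is groundable.
\end{lem}

\begin{proof}
By (S1), $\sm[\gr_\bc[F]\land P]$ entails $\spp_\bc$. Both claims follow. \qed
\end{proof}

We ask little of a generalization of safety. A sentence $G$ is
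\emph{conservative} if, for every finite set $D$ of facts and every nonempty
finite $\bc\supseteq c(G\land D)$, all stable models of $G\land D$ with a
finite universe satisfy $\spp_\bc$. All semi-safe sentences and all groundable
sentences are conservative.

Sentences $F$ and $G$ are \emph{finitely strongly equivalent} if $F\land P$
and $G\land P$ have the same answer sets for every variable-free $P$ such that
$c(P)$ is nonempty and contains $c(F\land G)$. Strong equivalence
\cite{lpv01,lpv07} implies this. We work with a still weaker relation. Such a
$P$ is a \emph{test} if it uses only predicates of $F$ and consists of facts
and at most one rule $A\ar B$, where $A$ and $B$ are facts. We say that $G$
\emph{passes} the test if every answer set of $F\land P$ is an answer set of
$G\land P$, and that $G$ \emph{covers} $F$ if it passes all tests.

For example, no semi-safe $G$ covers rule~(\ref{ex}). Take $d\notin c(G)$, and
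let $D=\{q(c):c\in c(G)\}$ and $T=D\cup\{p(d),q(d)\}$. Then $T$ is an answer
set of (\ref{ex}) combined with either of the tests $T$ and
$D\cup\{p(d)\ar q(d)\}$. If $G$ passes the first, then $T\models G$. So
$(D,T)\models G$ by (S3), and $G$ fails the second. This example can be
accommodated by enlarging the class of safe sentences. Our main result says
that every effective enlargement leaves another example.

\begin{prop}\label{p-main}
There are a safe program $\Pi$ and a computable sequence of rules $R_n$, over
one finite set of unary and binary predicates and without object constants,
with the following property. From an index of any recursively enumerable set
$L$ of conservative sentences one can compute a number $n$ such that
$\Pi\land R_n$ is groundable and is not covered by any member of $L$.
\end{prop}

The members of $L$ may contain additional object and predicate constants.

\begin{cor}
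No recursively enumerable set of conservative sentences, and in particular no
such set of groundable sentences, contains a finitely strongly equivalent
sentence for every groundable program.
\end{cor}

Recursive enumerability cannot be replaced by co-recursive enumerability in
Proposition~\ref{p-main}. A failure of conservativity has a finite witness, so
the set of all conservative sentences is co-recursively enumerable.

\section{A Program with One Unsafe Rule}

Let $W_0,W_1,\dots$ be the standard enumeration of the recursively enumerable
sets, and let $K=\{n:n\in W_n\}$. We use Post's correspondence problem in the
following form. There are a finite alphabet $\Sigma$, a finite family
$(u_i,v_i)_{i\in I}$ of pairs of nonempty words, and a computable sequence of
nonempty words $\alpha_n$, such that $n\in K$ iff
\begin{equation}\label{pcp}
u_{i_1}\cdots u_{i_k}=\alpha_n\,v_{i_1}\cdots v_{i_k}
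\end{equation}
for some $i_1,\dots,i_k\in I$. This is the standard reduction to the modified
correspondence problem \cite[Section~8.5]{hu}, applied to a fixed machine that
accepts $K$. In that reduction only the initial pair $(\#,\#\alpha_n)$ depends
on the input.

The \emph{input predicates} are the unary $\first$, $\node$, $\dom$, $\pair_i$
($i\in I$) and the binary $\link$, $e_b$ ($b\in\Sigma$). Pairs in the
relations $e_b$ are \emph{letter edges}, and elements that satisfy $\node$ are
\emph{nodes}. The program $\Pi$ contains the constraints
\begin{equation}\label{con}
\begin{array}{ll}
\bot\ar\first(x),\ \first(y),\ x\neq y, &\\
\bot\ar\pair_i(x),\ \pair_j(x) & (i\neq j),\\
\bot\ar e_b(x,y),\ e_b(x,y'),\ y\neq y', &\\
\bot\ar e_b(x,y),\ e_{b'}(x,y') & (b\neq b'),\\
\bot\ar\link(x,y),\ \link(x,y'),\ y\neq y',\qquad &\\
\bot\ar\link(x,y),\ \link(x',y),\ x\neq x', &\\
\bot\ar\link(x,x),\ e_b(x,y). &
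\end{array}
\end{equation}
A \emph{database} is an interpretation of the input predicates, finite or
infinite, that satisfies (\ref{con}).

We describe walks in a database by regular expressions. Their symbols are the
\emph{moves} $e_b$, $\link$, $\link^{-1}$, and the \emph{checks} $\node?$,
$\neg\node?$, $\pair_i?$, which inspect the current element without moving.
For a move $e$ let
\[
[e]=\node?\ e\ (\neg\node?\ e)^*\ \node?,
\]
and for a word $w=b_1\cdots b_j$ let $[w]=[e_{b_1}]\cdots[e_{b_j}]$. Define
\[
\rho_f=\bigcup_{i\in I}\pair_i?\,[u_i],\qquad
\rho_g=\bigcup_{i\in I}\pair_i?\,[\link]\,[v_i]\,[\link^{-1}].
\]
By (\ref{con}), each of these expressions defines a partial function on a
database. We write $\xi\cdot w$, $\lambda(\xi)$, $\varphi(\xi)$ and
$\psi(\xi)$ for the functions defined by $[w]$, $[\link]$, $\rho_f$ and
$\rho_g$. The expression $[\link^{-1}]$ defines the inverse of $\lambda$.

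Fix a nondeterministic finite automaton without empty transitions that has
three distinct states $a,f,g$ such that no transition enters $a$, the strings
leading from $a$ to $f$ are those of $\rho_f$, and the strings leading from
$a$ to $g$ are those of $\rho_g$. Each state serves as a binary predicate. For
each transition from $s$ to $s'$, the program $\Pi$ contains the rule
\begin{equation}\label{walk}
s'(z,y)\ar s(z,x),\ e(x,y)\qquad\text{or}\qquad s'(z,x)\ar s(z,x),\ Q(x),
\end{equation}
according as its symbol is a move $e$ or a check $Q?$. Here $\link^{-1}(x,y)$
stands for $\link(y,x)$. The remaining rules of $\Pi$ are
\begin{align}
a(z,x)&\ar f(z,x),\ g(z,x),\label{join}\\
\ok(z)&\ar a(z,x),\ \link(x,x),\label{acc}\\
s(z,x)&\ar \ok(z),\ \dom(x)\qquad\text{for every state }s.\label{sat}
\end{align}
Thus $\Pi$ is safe. For $\alpha_n=b_1\cdots b_m$, the rule $R_n$ is
\[
\begin{array}{rl}
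a(z,y_0)\ar&\no\no\ok(z),\ \first(y_0),\ \node(y_0),\dots,\node(y_m),\\
&e_{b_1}(y_0,y_1),\dots,e_{b_m}(y_{m-1},y_m),\ \link(y_0,y_m).
\end{array}
\]
Its only unsafe variable is $z$. Let $F_n$ be $\Pi\land R_n$.

\begin{prop}\label{p-ground}
If $n\notin K$ then $F_n$ is groundable.
\end{prop}

An \emph{$n$-seed} of a database is a value of $y_0$ for which the input atoms
in the body of $R_n$ can be satisfied. There is at most one, because $\first$
holds of at most one element. The \emph{$n$-closure} of the database is the
least set of pairs $(s,\xi)$ that contains $(a,\xi)$ when $\xi$ is the
$n$-seed and is closed under rules (\ref{walk}) and (\ref{join}) with the
argument $z$ suppressed. The database \emph{accepts} $n$ if its $n$-closure
contains a pair $(a,\xi)$ such that $\link(\xi,\xi)$ holds.

\begin{lem}\label{l-accept}
If some database accepts $n$ then $n\in K$.
\end{lem}

\begin{proof}
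Let $X$ be the set of $\xi$ such that $(a,\xi)$ is in the $n$-closure. By the
choice of the automaton, $X$ is the least set that contains the seed and
satisfies $\varphi(X)\cap\psi(X)\subseteq X$. Hence there is a sequence
$\xi_0,\dots,\xi_k$ without repetitions such that $\xi_0$ is the seed,
$\link(\xi_k,\xi_k)$ holds, and each $\xi_j$ with $j>0$ is both the
$\varphi$-image of an earlier term and the $\psi$-image of an earlier term.
We claim that
\[
\xi_j=\varphi(\xi_{j-1})=\psi(\xi_{j-1})\qquad(1\le j\le k).
\]
Argue by induction on $j$. If $\xi_j$ were $\varphi(\xi_h)$ or $\psi(\xi_h)$
with $h<j-1$, the induction hypothesis would give the repetition
$\xi_j=\xi_{h+1}$.

Let $i_j$ be the unique index such that $\pair_{i_j}(\xi_{j-1})$ holds. By the
claim,
\[
\xi_j=\xi_{j-1}\cdot u_{i_j},\qquad
\lambda(\xi_j)=\lambda(\xi_{j-1})\cdot v_{i_j}.
\]
Also $\lambda(\xi_0)=\xi_0\cdot\alpha_n$, since $\xi_0$ is the seed, and
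$\lambda(\xi_k)=\xi_k$. So both sides of (\ref{pcp}) lead from $\xi_0$ to
$\xi_k$. Every element has at most one outgoing letter edge, with a unique
letter, so one side is a prefix of the other. By the last constraint, $\xi_k$
has no outgoing letter edge. Hence the two sides are equal. \qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{p-ground}.}
We apply Lemma~\ref{l-crit}. Each variable of each rule of $F_n$ occurs in an
unnegated or doubly negated body atom. If $T\models\spp_\bc$, then an instance
that uses an element not named by $\bc$ has a body that is false in $T$, and
so is satisfied by $(H,T)$. This gives (ii).

For (i), let $T$ be a stable model of $F_n\land P$, and let $C$ be the set of
elements named by $\bc$. The input part of $T$ is a database; let $Z$ be its
$n$-closure. Let $H$ consist of $T|C$ and of the atoms $s(\zeta,\xi)\in T$,
with $s$ a state, such that
\begin{equation}\label{extra}
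\zeta\notin C,\qquad \xi\in C,\qquad \ok(\zeta)\in T,\qquad (s,\xi)\in Z .
\end{equation}
Then $(H,T)\models P$, because $H$ and $T$ agree on the atoms of $P$.

To see that $(H,T)\models F_n$, consider an instance whose body is satisfied
by $(H,T)$. Its head is an atom of $T$. Let $\zeta$ be the value of $z$. If
the head is $s(\zeta,\xi)$, then $\xi$ occurs in an unnegated body atom, as an
argument of an input predicate or as the second argument of a state. Hence
$\xi\in C$. So the head belongs to $H$ if $\zeta\in C$. Suppose that
$\zeta\notin C$.
\begin{itemize}
\item For (\ref{walk}) and (\ref{join}), the state atoms in the body satisfy
(\ref{extra}), and therefore so does the head.
\item For $R_n$, we have $\ok(\zeta)\in T$ and the value of $y_0$ is the seed.
Again the head satisfies (\ref{extra}).
\item For (\ref{acc}), the database would accept $n$, contrary to
Lemma~\ref{l-accept}.
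\item For (\ref{sat}), the body is not satisfied, since $\ok(\zeta)\notin H$.
\end{itemize}
Thus $(H,T)\models F_n\land P$, and $H=T$ by stability. In particular,
$\ok(\zeta)\in T$ only for $\zeta\in C$. Then no atom satisfies (\ref{extra}),
and $T=T|C$. \qed

\section{Small Counterexamples}

\begin{prop}\label{p-small}
There is a total computable function $N(n,G)$ with the following property. If
$n\in K$ and $G$ is conservative, then $G$ fails a test for $F_n$ that
contains at most $N(n,G)$ object constants.
\end{prop}

We need a lemma about classical logic. Let $E$ be a nonempty finite set of
binary predicates, and let $\Lambda$ be a finite set of unary predicates,
called \emph{labels}. An \emph{$\ell$-network} is a structure obtained as
follows. Take a nonempty finite set of \emph{hubs} and, for each $e\in E$, a
partial injection on it. Replace each pair $(\xi,\eta)$ of that injection,
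where $\xi=\eta$ is allowed, by a directed $e$-path from $\xi$ to $\eta$ with
$\ell$ new interior points. Such a path is a \emph{wire}. Finally, interpret
the labels arbitrarily.

\begin{lem}\label{l-net}
From $E$, $\Lambda$ and a number $\kappa$ one can compute $\ell\ge1$ and $N$
such that every $\ell$-network satisfies the same sentences of quantifier rank
at most $\kappa$ as some $\ell$-network with at most $N$ elements.
\end{lem}

\begin{proof}
We use Hanf's theorem in the following form \cite[Section~2.4]{ef}. Let
$r=3^\kappa$, and suppose that in two finite relational structures all balls
of radius $r$ in the Gaifman graph have fewer than $\beta$ elements. Suppose
that each isomorphism type of such a ball, with its center distinguished,
occurs either equally often in both structures or more than $\kappa\beta$
times in both. Then the structures satisfy the same sentences of quantifier
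rank at most $\kappa$.

Networks have degree at most $2|E|$, so we can take $\beta=(2|E|+1)^r+1$. Put
$t=\kappa\beta+1$ and $\ell=2r+2$.

The \emph{pattern} of a wire consists of its predicate $e$ and the sequence of
the label sets of its interior points. The \emph{type} of a hub consists of
its labels, the patterns of its outgoing wires and the patterns of its
incoming wires, with at most one of each for every $e$. There are finitely
many types. The \emph{census} of a network is the vector $(\nu_\tau)$, where
$\nu_\tau$ is the number of hubs of type $\tau$. For every pattern $\pi$ it
satisfies
\begin{equation}\label{bal}
\sum_{\tau:\ \pi\text{ outgoing in }\tau}\nu_\tau\ =
\sum_{\tau:\ \pi\text{ incoming in }\tau}\nu_\tau .
\end{equation}
Conversely, every nonzero solution of (\ref{bal}) in nonnegative integers is a
census. To see this, take $\nu_\tau$ hubs for each $\tau$. For each $\pi$,
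choose a bijection between the hubs counted on the two sides of (\ref{bal}),
and join corresponding hubs by wires with pattern $\pi$.

Assign to each hub the hub itself, the first $r+1$ interior points of each
outgoing wire, and the last $r+1$ interior points of each incoming wire. This
partitions the network. The ball of radius $r$ around a point assigned to
$\xi$ contains no hub other than $\xi$. It is a tree, since every cycle has
length at least $\ell+1=2r+3$. Its isomorphism type is therefore determined by
the type of $\xi$ and the position of the point, even if some wire returns to
$\xi$. Consequently the number of balls of an isomorphism type $\iota$ is
$\sum_\tau \mu_{\iota\tau}\nu_\tau$, where the nonnegative integers
$\mu_{\iota\tau}$ do not depend on the network. If two censuses have the same
truncation $(\min(\nu_\tau,t))_\tau$, then the two values of this sum are
equal or are both at least $t$. By Hanf's theorem the two networks agree on
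sentences of rank at most $\kappa$.

There are finitely many nonzero truncations. For each of them, the existence
of a census with that truncation is an integer linear programming problem. So
we can decide whether one exists and, if it does, construct a network with
such a census. Let $N$ be the largest size of the networks constructed. \qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{p-small}.}
Let $\alpha_n=b_1\cdots b_m$. We first define the bound, then turn a solution
of (\ref{pcp}) into a network, and finally extract a test from a small
network.

\smallskip\noindent\emph{The bound.}
Let $E$ be the set of binary input predicates. Let $\Lambda$ consist of the
unary input predicates, a label for each state, a label for $\ok$, and
$m+3+|c(G)|$ further labels, called \emph{marks}. Suppose that in a structure
of this signature each mark holds of exactly one element, and that these
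elements are distinct. Call them $\eta_0,\dots,\eta_m$, $\omega$, $\zeta$, and
$c$ for $c\in c(G)$. The structure then determines three interpretations
$B\subseteq H\subseteq T$ on its universe, in which each $c\in c(G)$ denotes
the element marked for it.
\begin{itemize}
\item $B$ consists of the input atoms of the structure and the \emph{short
edges}
\[
e_{b_j}(\eta_{j-1},\eta_j)\quad(1\le j\le m),\qquad
\link(\eta_0,\eta_m),\qquad \link(\omega,\omega).
\]
\item $T$ consists of $B$, the atom $\ok(\zeta)$, and the atoms $s(\zeta,\xi)$
for all states $s$ and all $\xi\neq\zeta$.
\item $H$ consists of $B$, the atoms $s(\zeta,\xi)\in T$ such that $\xi$ has
the label for the state $s$, and the atom $\ok(\zeta)$ if $\zeta$ has the
label for $\ok$.
\end{itemize}
All other predicates are empty. These interpretations have first-order
definitions in the structure that depend only on $n$ and $G$. So from $n$ and
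$G$ we can compute a first-order sentence $\theta$ which says that
\begin{itemize}
\item[(a)] the marks hold of distinct single elements, and $\dom$ holds
exactly of the elements other than $\zeta$;
\item[(b)] $T\models F_n$;
\item[(c)] either $T\not\models G$, or else $(H,T)\models G$ and
$(H,T)\not\models F_n$.
\end{itemize}
Apply Lemma~\ref{l-net} to $E$, $\Lambda$ and the quantifier rank of $\theta$.
This gives $\ell$ and $N$, and we put $N(n,G)=N$.

\smallskip\noindent\emph{A network that satisfies $\theta$.}
Assume that $n\in K$ and that $G$ is conservative. Take a solution of
(\ref{pcp}), and let $w$ be the common value of its two sides and $M$ the
length of $w$. Since all the words are nonempty, $k\ge1$ and $M>m$. For
$0\le j\le k$ put
\[
\xi_j=|u_{i_1}\cdots u_{i_j}|,\qquad
\xi'_j=|\alpha_nv_{i_1}\cdots v_{i_j}| .
\]
Both sequences are strictly increasing, $\xi_0=0$, $\xi'_0=m$, and
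$\xi_k=\xi'_k=M$.

The hubs are $0,\dots,M$, the constants of $G$ (taken to be distinct from
these numbers), and one more element $\zeta$. Mark the hubs $0,\dots,m$ as
$\eta_0,\dots,\eta_m$ and $M$ as $\omega$, and give $\zeta$ and the constants
their marks. For $m<j\le M$, join $j-1$ to $j$ by an $e_b$-wire, where $b$ is
the $j$th letter of $w$. For $0<j<k$, join $\xi_j$ to $\xi'_j$ by a
$\link$-wire. All wires have $\ell$ interior points. Let $\first$ hold of $0$,
let $\node$ hold of $0,\dots,M$, let $\pair_{i_j}$ hold of $\xi_{j-1}$ for
$1\le j\le k$, and let $\dom$ hold of everything except $\zeta$. This
determines $B$ and $T$, and (a) holds.

The short edges supply the first $m$ letters of $w$ and the links for $j=0$
and $j=k$. So $B$ satisfies (\ref{con}), its seed is $0$, and
$\varphi(\xi_{j-1})=\psi(\xi_{j-1})=\xi_j$ for $1\le j\le k$. Hence $B$
accepts $n$. Consider an instance of (\ref{walk})--(\ref{sat}) or of $R_n$
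whose body is true in $T$. The value of $z$ in it is $\zeta$, and the second
argument of its head, if there is one, differs from $\zeta$. So the head is in
$T$, and (b) holds.

It remains to choose the labels that determine $H$. If $T\not\models G$, any
choice satisfies (c). Suppose that $T\models G$. Name all elements except
$\zeta$ by object constants, and let $D$ be $B$ written as a set of facts.
Then $T$ is a finite model of $G\land D$ in which $\ok$ holds of an unnamed
element. Since $G$ is conservative, this model is not stable. So there is an
$H$ with $B\subseteq H\subsetneq T$ and $(H,T)\models G$. Choose the labels to
describe this $H$.

Suppose that $(H,T)\models F_n$. The double negation in $R_n$ is evaluated in
$T$, so $a(\zeta,0)\in H$. Since $B$ accepts $n$, rules
(\ref{walk})--(\ref{acc}) give $\ok(\zeta)\in H$. Then (\ref{sat}) gives
$H=T$, a contradiction. Thus (c) holds.

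\smallskip\noindent\emph{The test.}
By Lemma~\ref{l-net}, $\theta$ has a model with at most $N$ elements. From now
on, $H$ and $T$ are the interpretations determined by that model. Rename its
elements to object constants so that each member of $c(G)$ denotes itself.
Each of the two tests below contains $\dom(\xi)$ for all $\xi\neq\zeta$ and
mentions $\zeta$. So its constants are exactly the elements of the model.

If $T\not\models G$, let $P$ be the set of facts $T$. By (b), $T$ is an answer
set of $F_n\land P$. It is not an answer set of $G\land P$.

Otherwise $(H,T)\models G$ and $(H,T)\not\models F_n$. By (b), some instance
of a rule of $F_n$ has a body satisfied by $(H,T)$ and a head
$A\in T\setminus H$. Let
\[
P=H\cup\{\ok(\zeta)\ar A\}.
\]
Then $(H,T)\models G\land P$ and $H\neq T$, so $T$ is not an answer set of
$G\land P$. On the other hand, $T\models F_n\land P$. If
$(H',T)\models F_n\land P$, then $H\subseteq H'$. So $(H',T)$ satisfies the
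body of the same instance, and $A\in H'$. It follows that $\ok(\zeta)\in H'$,
and then $H'=T$ by (\ref{sat}). Thus $T$ is an answer set of $F_n\land P$.
\qed

\medskip\noindent\emph{Proof of Proposition~\ref{p-main}.}
Let $Y$ be the set of numbers $n$ such that some $G\in L$ passes all tests for
$F_n$ with at most $N(n,G)$ object constants. Up to renaming the constants
outside $c(G)$, there are finitely many such tests, and the outcome of each
can be computed. So $Y$ is recursively enumerable, and from an index of $L$ we
can compute an $n$ with $Y=W_n$.

By Proposition~\ref{p-small}, $Y$ is disjoint from $K$. If $n$ were in $K$, it
would also be in $W_n=Y$. Therefore $n\notin K$, which also means that
$n\notin Y$. By the first of these facts and Proposition~\ref{p-ground}, $F_n$
is groundable. By the second, every member of $L$ fails some test for $F_n$.
\qed

\section{When an Effective Syntax Exists}

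The tests above contain one rule, the rule $R_n$ contains one double negation,
and answer sets are compared on all predicates. We show that
Proposition~\ref{p-main} depends on each of these features.

\begin{prop}\label{p-facts}
From any sentence $F$ one can compute a safe sentence $F^s$ with the same
predicates such that, if $F$ is groundable, $\sm[F^s\land D]$ is equivalent to
$\sm[F\land D]$ for every finite set $D$ of facts.
\end{prop}

Let $\bc_0$ be $c(F)$ if that set is nonempty, and let it consist of one new
constant otherwise. Let $\Act(x)$ be the disjunction of the equalities $x=c$
for $c\in\bc_0$ and of the formulas
$\exists\mathbf y\mathbf y'\,p(\mathbf y,x,\mathbf y')$ for all predicates $p$
of $F$ and all their argument positions. Elements that satisfy $\Act$ are
\emph{active}. Let $F^\circ$ be obtained from $F$ by replacing each
$\forall xG$ with $\forall x(\neg\neg\Act(x)\to G)$ and each $\exists xG$ with
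$\exists x(\neg\neg\Act(x)\land G)$. Whether $(H,T)$ satisfies $F^\circ$ is
not affected by adding or removing elements that are not active in $T$.

\begin{lem}\label{l-act}
Let $F$ be groundable, and let $T$ be an interpretation of $\bc_0$ and of the
predicates of $F$ that has finitely many true atoms.
\begin{itemize}
\item[(a)] For all $H\subseteq T$, $(H,T)\models F$ iff $(H,T)\models F^\circ$.
\item[(b)] Let $C$ be a finite set of elements that includes the values of
$\bc_0$. If $T\models F$ and $T|C\neq T$, then $(H,T)\models F$ for some $H$
with $T|C\subseteq H\subsetneq T$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Extend $\bc_0$ to a set $\bc$ that names exactly the elements active in
$T$. Then $F^\circ$ and $\gr_\bc[F]$ agree on all pairs $(H,T)$. For any
sentence $G$, we have $T\models G$ iff $T$ is a stable model of $G$ together
with the facts $T$. For $H\subsetneq T$, let $P_H$ consist of the facts $H$
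and the rules $A\ar A'$ for all $A,A'\in T\setminus H$. The only sets $H'$
with $(H',T)\models P_H$ are $H$ and $T$. So if $T\models G$, then
$(H,T)\models G$ iff $T$ is not a stable model of $G\land P_H$. By
groundability, these criteria give the same result for $F$ and for
$\gr_\bc[F]$.

(b) Extend $\bc_0$ to a set $\bc$ that names exactly the elements of $C$, and
let $D$ be $T|C$ written as facts. Since $T$ violates $\spp_\bc$, it is not a
stable model of $F\land D$, by Lemma~\ref{l-crit}. \qed
\end{proof}

\noindent\emph{Proof of Proposition~\ref{p-facts}.}
Let $\Ind$ be the conjunction, over the predicates $p$ of $F$, of the
sentences
\[
\forall x_1\dots x_k\,
(\Act(x_1)\land\dots\land\Act(x_k)\land\neg\neg p(\bx)\to p(\bx)).
\]
It is classically valid, and $(H,T)\models\Ind$ iff $H=T|C$, where $C$ is the
set of elements active in $H$. Let $F^s$ be the prenex form of
\begin{equation}\label{fs}
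\neg\neg F^\circ\land((F^\circ\to\Ind)\to\Ind),
\end{equation}
with bound variables renamed apart.

We check that $F^s$ is safe. The only occurrences of variables in the matrix
that are outside all antecedents are in the consequents $p(\bx)$ of the last
copy of $\Ind$. Each $x_i$ belongs to $\rv$ of the corresponding antecedent,
since it belongs to $\rv$ of every disjunct of $\Act(x_i)$ once quantifiers
are erased. So $F^s$ is semi-safe. In (\ref{fs}), each variable bound by
$\forall$ reduces the scope of its quantifier, with quantifiers erased, to
$\top$. Each variable bound by $\exists$ reduces it to $\bot$. Conversion to
prenex form exchanges $\forall$ and $\exists$ exactly when that scope is
negative. This gives the two remaining conditions.

A pair $(H,T)$ satisfies (\ref{fs}) iff $T\models F^\circ$ and $(H,T)$
satisfies $F^\circ$ or $\Ind$. Now let $F$ be groundable. A predicate of $D$
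that does not occur in $F$ has the extent listed in $D$ in the stable models
of both $F\land D$ and $F^s\land D$, so we may assume that there are none.
These stable models have finitely many true atoms, by Lemma~\ref{l-crit} and
(S1). For such $T$, Lemma~\ref{l-act}(a) lets us replace $F^\circ$ with $F$.
Hence each stable model of $F^s\land D$ is a stable model of $F\land D$.

The converse could fail for a stable model $T$ of $F\land D$ only if
$(H,T)\models\Ind\land D$ for some $H\subsetneq T$. Then $H=T|C$, where $C$ is
the set of elements active in $H$. Lemma~\ref{l-act}(b) gives an $H'$ with
$H\subseteq H'\subsetneq T$ and $(H',T)\models F\land D$, contrary to the
stability of $T$. \qed

\medskip
A \emph{traditional program} is defined like a program, except that heads may
be disjunctions of atoms and double negation is not allowed.

\begin{prop}\label{p-trad}
For every groundable traditional program $F$ there is a safe traditional
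program $F'$ such that $\sm[F'\land P]$ is equivalent to $\sm[F\land P]$ for
every variable-free $P$.
\end{prop}

\begin{proof}
Drop the rules whose bodies contain an inequality between identical terms. In
each remaining rule, call a variable \emph{loose} if it occurs in no unnegated
body atom. Delete all head atoms, negated atoms and inequalities that contain
loose variables. The result $F'$ is safe, and every pair that satisfies $F'$
satisfies $F$.

Conversely, let $(H,T)\models F$, where $T$ has finitely many true atoms. By
Lemma~\ref{l-act}(a), the pair still satisfies $F$ after new elements are
added to the universe. Extend a given instance of a rule of $F'$ by assigning
distinct new elements to the loose variables. The deleted head atoms become
false and the deleted body members become true. So the given instance is
satisfied, and $(H,T)\models F'$. It remains to note that the stable models of
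$F\land P$ and of $F'\land P$ have finitely many true atoms. \qed
\end{proof}

\begin{prop}\label{p-hidden}
From any sentence $F$ one can compute a groundable sentence $F^h$, containing
auxiliary predicates, with the following property. If $F$ is groundable and
$P$ is a variable-free sentence without the auxiliary predicates, then the
stable models of $F\land P$ are exactly the stable models of $F^h\land P$ with
the auxiliary predicates omitted.
\end{prop}

The correspondence need not be one-to-one.

\begin{proof}
For each predicate $p$ of $F$ introduce a predicate $\out_p$ with one more
argument. Given $T$ and an element $\zeta$, let $T_\zeta$ be obtained from $T$
by removing each atom $p(\bar\xi)$ such that $\out_p(\zeta,\bar\xi)\in T$. Let
$\Cert$ be a first-order sentence, with object constants $\bc_0$, which says
of $T$ that
\begin{itemize}
\item $\out_p(\zeta,\bar\xi)$ holds only if $p(\bar\xi)$ holds and $\zeta$
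occurs in $\bar\xi$, and
\item $T_\zeta\neq T$ and $(T_\zeta,T)\models F^\circ$ for every active
$\zeta$ not named by $\bc_0$.
\end{itemize}
Let $F^h$ be
\[
F^\circ\land\neg\neg\Cert\land
\bigwedge_p\forall z\bx\,(\neg\neg\out_p(z,\bx)\to\out_p(z,\bx)).
\]
Satisfaction of $F^h$ is not affected by removing unnamed elements that occur
in no true atom. This gives condition (ii) of Lemma~\ref{l-crit}. For (i), let
$T$ be a stable model of $F^h\land P$, where $P$ is any variable-free
sentence. If an active $\zeta$ were not named by $\bc$, then $(T_\zeta,T)$
would satisfy $F^h\land P$, contrary to stability. So all active elements are
named, and $T$ and its restriction to the named elements agree on the
predicates of $F^h$. By stability they are equal. Thus $F^h$ is groundable.

Now let $F$ and $P$ be as in the statement. The last conjunct of $F^h$ forces
the two members of a pair to agree on the auxiliary predicates. So $T$ is a
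stable model of $F^h\land P$ iff $T\models\Cert$ and $T$, with these
predicates omitted, is a stable model of $F^\circ\land P$. The stable models
of $F\land P$ and of $F^h\land P$ have finitely many true atoms, so
Lemma~\ref{l-act}(a) lets us replace $F^\circ$ with $F$. Finally, every model
of $F$ with finitely many true atoms expands to a model of $\Cert$. For each
active $\zeta$ not named by $\bc_0$, apply Lemma~\ref{l-act}(b) with $C$ the
set of the other active elements, and record the removed atoms in
$\out_p(\zeta,\cdot)$. \qed
\end{proof}

\section{Relation to Earlier Work}

The closest work on stable models gives sufficient syntactic conditions for
grounding: the versions of safety in \cite{llp,bfl,cpv}, and the decidable
class of Bartholomew and Lee \cite{bl}. Proposition~\ref{p-main} concerns all
recursively enumerable conditions that guarantee conservativity. We know of no
earlier result of this kind for stable models.

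For databases, the known undecidability of domain independence \cite{dip}
coexists with a complete syntax \cite{ahv}; Topor and Sonenberg \cite{ts}
study the corresponding notions for deductive databases. Stolboushkin and
Taitslin \cite{st} prove that queries with finite answers have no effective
syntax over a specially constructed infinite domain with built-in predicates.
Our programs use no built-in predicate other than equality.

The restriction to finite answer sets is what makes Proposition~\ref{p-small}
necessary. Strong equivalence over all interpretations is axiomatizable
\cite{lpv07}. For that relation, a complete syntax would make the set of
groundable sentences recursively enumerable, so a reduction from the
complement of $K$ would suffice. That argument does not apply to comparisons
on finite inputs, and Proposition~\ref{p-facts} shows that its conclusion can
fail for them.

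Several tools are borrowed. Cutting and reconnecting paths under Hanf's
theorem is the method that Fagin, Stockmeyer and Vardi \cite{fsv} use for
connectivity. Describing a structure by linear equations on the numbers of its
local types is familiar from two-variable logic with counting \cite{ph}.
Lemma~\ref{l-accept} is in the spirit of the undecidability proofs of
\cite{gor}, where fixed points enforce a grid. Rule~(\ref{sat}) is a
saturation rule in the sense of \cite{eg}, and the last step in the proof of
Proposition~\ref{p-main} is Post's argument that $K$ is creative \cite{post}.
Propositions \ref{p-facts}--\ref{p-hidden} adapt the classical relativization
to the active domain. The contexts $P_H$ come from \cite{lpv01}, and the
observation that only maximal proper subsets $H$ matter when facts are added
is due to Eiter and Fink \cite{efi}.

\section{Conclusion}

How far safety can be improved depends on what may be added to a sentence. If
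only facts are added, safe sentences already express every groundable
function-free sentence. If one ground rule may be added as well and no
predicates are hidden, then no recursively enumerable class of conservative
sentences does so, and a groundable program that a given class misses can be
computed from the class. A translation that always produces a groundable
sentence, and preserves the answer sets of every groundable program in all
variable-free contexts, can therefore be computable only if its answer sets
are read through some decoding, such as hiding auxiliary predicates.

\end{document}
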